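\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tK}{\tilde{\mathcal{K}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Direct Proof of Uniqueness for\\ Co-Separable Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Co-separable nonnegative matrix factorization (CoS-NMF) writes a nonnegative matrix as $M=P_1SP_2$, where $S$ is a submatrix of $M$. Pan and Ng proved that the three factors are unique up to permutation and scaling when $S$ is square of order $\rank(M)$. Their proof quotes the uniqueness theory of separable NMF, which rests on extreme rays of cones. We give a proof of a few lines that quotes nothing. The matrices relating two decompositions are submatrices of the second decomposition's factors, and one cancellation and one comparison of signs show that they are scaled permutations. The same argument gives uniqueness of a minimal core without the rank condition. It also gives Pan and Ng's relation between CoS-NMF and generalized separable NMF, with one hypothesis removed.
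\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) is a standard way to describe nonnegative data by a small number of additive parts. A matrix $M\in\R_+^{m\times n}$ is written as $WH$ with $W\in\R_+^{m\times r}$ and $H\in\R_+^{r\times n}$. The parts can be interpreted only if the data determine them, and this requires further assumptions. The best known is separability: $M$ is $r$-separable if $M=M(:,\K)H$ for some $H\ge0$ and some set $\K$ of $r$ column indices; see \cite{arora,gillis}.

Pan and Ng \cite{panng} introduced a model that selects both rows and columns.

\begin{defn}[\cite{panng}]\label{def:cos}
A \emph{CoS decomposition of size $(r_1,r_2)$} of $M\in\R_+^{m\times n}$ is an identity
\begin{equation}\label{cos}
M=P_1SP_2,\qquad S=M(\K_1,\K_2),\qquad P_1(\K_1,:)=I_{r_1},\qquad P_2(:,\K_2)=I_{r_2},
\end{equation}
with $|\K_1|=r_1$, $|\K_2|=r_2$, $P_1\in\R_+^{m\times r_1}$ and $P_2\in\R_+^{r_2\times n}$. The matrix $S$ is its \emph{core}. If such a decomposition exists, $M$ is \emph{co-$(r_1,r_2)$-separable}.
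\end{defn}

The results of \cite{panng} are stated as a list of properties. We take the main theorem to be the uniqueness result \cite[Property 9]{panng}: \emph{if $\rank(M)=r_1=r_2$, then $(P_1,S,P_2)$ is unique up to permutation and scaling}. Our purpose is to give a simpler proof of it. We also prove the characterizations and the idealized model that precede it in \cite{panng}.

Throughout, $e_t$ is the $t$-th unit row vector. A square matrix is \emph{monomial} if it is the product of a permutation matrix and a diagonal matrix with positive diagonal.

\subsection{Related Work}

The proof in \cite{panng} is geometric. It invokes \cite[Lemma 4.36 and Theorem 4.37]{gillis} and matches the selected columns with the extreme rays of the column cone of $M$. It does the same for the rows, and then recovers the outer factors and the core. Saha, Barbarino and Gillis \cite[Theorem 4.1]{saha} prove the same statement for a core of arbitrary sign. Their proof is short because it applies the uniqueness theorem of separable NMF twice, and that theorem is again justified by extreme rays. Satoh and Tokuda \cite[Appendix A]{satoh} also argue with cones. For mixed membership models, Mao, Sarkar and Chakrabarti \cite{mao} use the vertices of a polytope formed from eigenvectors, and Qing and Wang \cite{qing} treat the nonsymmetric case.

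Closest to our proof is the familiar change-of-basis approach to uniqueness in NMF; see \cite{laurberg} and, for separable factors, \cite[Appendix E]{sris}. It can be combined with the classical theorem that a nonnegative matrix with a nonnegative inverse is monomial; see \cite{demarr,plemmons}. Behind that theorem is the observation that nonnegative vectors which add up to $e_t$ are all multiples of $e_t$. We use this observation and claim no credit for it. Our contribution is to reach it directly from \eqref{cos}. Remark~\ref{rem:compare} lists the steps that are saved.

\subsection{The Outline}

In Section 2, we prove the equivalent characterization and the idealized model. The main theorem is Property~\ref{main} in Section 2.1. Its proof uses only Definition~\ref{def:cos} and can be read first. We then discuss what remains true without the rank condition.

In Section 3, we apply the same argument to the relationship with generalized separable NMF.

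\section{Properties of Co-Separable Matrices}

We say that $\K_1$ \emph{generates the rows} of $M$ if $M=P_1M(\K_1,:)$ for some $P_1\ge0$. We may then take $P_1(\K_1,:)=I$, by letting each selected row represent itself. Generating sets of columns are defined in the same way.

\begin{property}[Equivalent Characterization]\label{char}
The matrix $M\in\R_+^{m\times n}$ has a CoS decomposition with index sets $(\K_1,\K_2)$ if and only if $\K_1$ generates its rows and $\K_2$ generates its columns. In particular, $M$ is co-$(r_1,r_2)$-separable if and only if $M^T$ is $r_1$-separable and $M$ is $r_2$-separable.
\end{property}

\begin{proof}
From \eqref{cos} we get $M(\K_1,:)=SP_2$ and $M(:,\K_2)=P_1S$, so
\begin{equation}\label{two}
M=P_1M(\K_1,:),\qquad M=M(:,\K_2)P_2 .
\end{equation}
Conversely, assume \eqref{two} with $P_1(\K_1,:)=I$ and $P_2(:,\K_2)=I$. The rows $\K_1$ of the second equation read $M(\K_1,:)=M(\K_1,\K_2)P_2$. Substituting this in the first gives \eqref{cos}.
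\end{proof}

\begin{remark}\label{rem:XY}
Let $X\in\R_+^{m\times m}$ equal $P_1$ on the columns $\K_1$ and zero elsewhere. Let $Y\in\R_+^{n\times n}$ equal $P_2$ on the rows $\K_2$ and zero elsewhere. Then \eqref{cos} reads $M=XMY$, and \eqref{two} reads $M=XM=MY$. If the selected indices are listed first, \eqref{cos} reads $M=\binom{I}{W}S\,(I\ \ H)$. These are the three forms in \cite[Properties 1--3]{panng}. Tensor versions are given in \cite{chen}.
\end{remark}

\begin{defn}\label{def:min}
A co-$(r_1,r_2)$-separable matrix is \emph{minimal} co-$(r_1,r_2)$-separable if it has no CoS decomposition of a size $(r_1',r_2')\ne(r_1,r_2)$ with $r_1'\le r_1$ and $r_2'\le r_2$.
\end{defn}

The next statement contains \cite[Property 7]{panng}. Here $\|X\|_{col,0}$ counts nonzero columns and $\|Y\|_{row,0}$ counts nonzero rows.

\begin{property}[Idealized Model]\label{ideal}
If $M$ is minimal co-$(r_1,r_2)$-separable, then every optimal solution of
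\[
\min_{X\ge0,\;Y\ge0}\ \|X\|_{col,0}+\|Y\|_{row,0}\quad\text{s.t.}\quad M=XM,\quad M=MY
\]
has $\|X\|_{col,0}=r_1$ and $\|Y\|_{row,0}=r_2$.
\end{property}

\begin{proof}
Let $(X,Y)$ be feasible. The indices of the nonzero columns of $X$ generate the rows of $M$. By Property~\ref{char}, $M$ is therefore co-$(\|X\|_{col,0},r_2)$-separable, and minimality gives $\|X\|_{col,0}\ge r_1$. Likewise $\|Y\|_{row,0}\ge r_2$. The pair in Remark~\ref{rem:XY} attains both bounds.
\end{proof}

\begin{remark}
The definition of minimality in \cite{panng} is printed with ``$r_1'<r_1$ and $r_2'<r_2$''. It has to be read as in Definition~\ref{def:min}. Otherwise the $2\times2$ all-ones matrix would be minimal co-$(1,2)$-separable, although its optimal value above is $2$. The main theorem is not affected, since we prove it without assuming minimality.
\end{remark}

\subsection{Uniqueness of CoS-NMF}

Consider two CoS decompositions of the same size,
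\begin{equation}\label{both}
M=P_1SP_2=\tilde P_1\tilde S\tilde P_2,
\end{equation}
with index sets $(\K_1,\K_2)$ and $(\tK_1,\tK_2)$. The idea is to read the second decomposition at the indices of the first. Put
\begin{equation}\label{AB}
A=\tilde P_1(\K_1,:)\ge0,\qquad B=\tilde P_2(:,\K_2)\ge0 .
\end{equation}

\begin{property}[Uniqueness; the main theorem]\label{main}
Let the decompositions \eqref{both} have size $(r,r)$, where $r=\rank(M)$. Then $A$ and $B$ are monomial, and
\[
\tilde P_1=P_1A,\qquad S=A\tilde SB,\qquad \tilde P_2=BP_2 .
\]
Hence, writing $A=\Pi_1D_1^{-1}$ and $B=D_2^{-1}\Pi_2$ with permutation matrices $\Pi_i$ and positive diagonal matrices $D_i$,
\[
\tilde P_1=P_1\Pi_1D_1^{-1},\qquad \tilde S=D_1\Pi_1^TS\,\Pi_2^TD_2,\qquad \tilde P_2=D_2^{-1}\Pi_2P_2 .
\]
\end{property}

\begin{proof}
Let $R=\tilde S\tilde P_2$. The rows $\K_1$ of \eqref{both} read $SP_2=AR$. The columns $\K_2$ of this equation give $S=A\tilde SB$, and multiplying it on the left by $P_1$ gives
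\begin{equation}\label{key}
P_1AR=M=\tilde P_1R .
\end{equation}
The $r$ rows of $R$ are linearly independent, because $\rank(R)\ge\rank(M)=r$. Hence $P_1A=\tilde P_1$.

The rows $\tK_1$ of this identity read $GA=I$, where $G=P_1(\tK_1,:)\ge0$. That is, $\sum_kG(t,k)A(k,:)=e_t$ for each $t$. The terms are nonnegative, so they all vanish outside position $t$, and at least one is nonzero. Therefore
\begin{equation}\label{star}
\text{for each $t$ there is a $k$ such that $G(t,k)>0$ and $A(k,:)$ is a positive multiple of $e_t$.}
\end{equation}
As $A$ has only $r$ rows, it is monomial. Applied to $M^T$, the same argument shows that $BP_2=\tilde P_2$ and that $B$ is monomial.
\end{proof}

\begin{remark}[Comparison of the proofs]\label{rem:compare}
Written in full, the geometric proof shows that the selected columns generate the cone of $M$, that each of them spans an extreme ray, and that every generating set meets every extreme ray. This matches the selected columns of the two decompositions. One rank argument then recovers the outer factor, and another recovers the core.

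The change-of-basis proof shows that $P_1$ and $\tilde P_1$ have the same column space and obtains an invertible transition matrix. It checks that this matrix and its inverse are both nonnegative, applies the theorem on nonnegative inverses, and finally cancels the outer factors to compare the cores. This route is already short, and our gain over it is smaller than our gain over the geometric one.

In the proof above, \eqref{AB} gives the transition matrices, so their existence needs no argument. The equation for the core is a submatrix of \eqref{both}. The second decomposition is expressed through the first and never the reverse, so invertibility is a conclusion and no inverse has to be examined. What remains is the cancellation of $R$ and the sign comparison \eqref{star}. The signs of $M$, $S$ and $\tilde S$ are not used. After rescaling the outer factors, the proof therefore also gives \cite[Theorem 4.1]{saha}.
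\end{remark}

The proof of the main theorem is complete, and the rest of the paper reuses it. Note that \eqref{star} holds for any nonnegative $G$ and $A$ with $GA=I$, square or not. The rank condition served only to cancel $R$, and the following standard observation is a partial substitute. Call $R\ge0$ \emph{irredundant} if no row is zero and no row is a nonnegative combination of the others.

\begin{property}[Cancellation]\label{cancel}
If $R$ is irredundant, $C\ge0$ and $CR=R$, then $C=I$.
\end{property}

\begin{proof}
Row $t$ of the equation gives $(1-C(t,t))R(t,:)=\sum_{j\ne t}C(t,j)R(j,:)$. Irredundancy excludes $C(t,t)<1$. So the left side is nonpositive, the right side is nonnegative, and both vanish. Since the rows of $R$ are nonzero and nonnegative, $C(t,:)=e_t$.
\end{proof}

This gives uniqueness of a minimal core of any size. The fact can also be read off from extreme rays; compare the remark after \cite[Theorem 4.1]{saha} and the symmetric case in \cite[Proposition 4.1]{camm}.

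\begin{property}[Uniqueness of the Core and of the Selection]\label{core}
Let $M$ be minimal co-$(r_1,r_2)$-separable, and let the decompositions \eqref{both} have size $(r_1,r_2)$. Then $A$ and $B$ are monomial and $S=A\tilde SB$. If no two rows and no two columns of $M$ are proportional, then $\K_1=\tK_1$ and $\K_2=\tK_2$. If in addition $\rank(M)=r_1=r_2$, the two decompositions coincide.
\end{property}

\begin{proof}
The identities $S=A\tilde SB$ and \eqref{key} were obtained without the rank condition. The matrix $R=\tilde S\tilde P_2=M(\tK_1,:)$ is irredundant. Otherwise a proper subset of $\tK_1$ would generate the rows, and Property~\ref{char} would contradict minimality. The rows $\tK_1$ of \eqref{key} read $GAR=R$, so $GA=I$ by Property~\ref{cancel}. By \eqref{star}, $A$ is monomial.

Since $M(\K_1,:)=AM(\tK_1,:)$, the absence of proportional rows forces $\K_1=\tK_1$, and then $A=I$ by \eqref{AB}. The columns are treated by transposition. The last claim is Property~\ref{main} with $A=B=I$.
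\end{proof}

The last claim is \cite[Property 10]{panng}, with the rank condition made explicit. Without that condition, the outer factors need not be unique.

\begin{example}
The matrix
\[
M=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\\1&1&1&1\end{pmatrix}
\]
has rank $3$ and no proportional rows or columns. No column has a support containing that of another column. None of the first four rows has a support containing that of another row. Every CoS decomposition must therefore select all these rows and columns. They suffice, since the last row of $P_1$ can be $(s,1-s,s,1-s)$ for any $s\in[0,1]$. So $M$ is minimal co-$(4,4)$-separable, but $P_1$ is not unique.
\end{example}

\section{The Relationship with Generalized Separable NMF}

A generalized separable (GS) decomposition of size $(l_1,l_2)$ of $M\in\R_+^{m\times n}$ \cite{pangillis} is an identity
\begin{equation}\label{gs}
M=M(:,\cL_2)Z_2+Z_1M(\cL_1,:),\qquad Z_1(\cL_1,:)=I_{l_1},\quad Z_2(:,\cL_2)=I_{l_2},\quad Z_1,Z_2\ge0 .
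\end{equation}
It is \emph{minimal} if $l_1+l_2$ is as small as possible. The block $(\cL_1,\cL_2)$ of \eqref{gs} reads $M(\cL_1,\cL_2)=2M(\cL_1,\cL_2)$, so this block is zero.

The next statement is \cite[Property 11]{panng}, where the product below is multiplied out. It is assumed there that the minimal GS decomposition is unique. We do not need that assumption.

\begin{property}[Relationship with GS-NMF]
Let $M$ be co-$(r_1,r_2)$-separable and have a minimal GS decomposition of size $(l_1,l_2)$. Then $l_1+l_2\le\min\{r_1,r_2\}$, and
\[
M=\Pi_r
\begin{pmatrix}Q_0&Q_1\\ I_{r_1-l_1}&0\\0&I_{l_1}\end{pmatrix}
\begin{pmatrix}W_0&W_0H_1+W_1H_0\\0_{l_1,l_2}&H_0\end{pmatrix}
\begin{pmatrix}I_{l_2}&0&U_1\\0&I_{r_2-l_2}&U_0\end{pmatrix}\Pi_c
\]
for permutation matrices $\Pi_r,\Pi_c$ and nonnegative matrices $Q_i,W_i,H_i,U_i$ of conforming sizes.
\end{property}

\begin{proof}
Fix decompositions \eqref{cos} and \eqref{gs}. The equations \eqref{two} are GS decompositions of sizes $(r_1,0)$ and $(0,r_2)$, which gives the inequality.

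We next move $\cL_1$ into $\K_1$. The matrix $R=M(\cL_1,:)$ is irredundant, since substituting for a redundant row in \eqref{gs} would give a GS decomposition of size $(l_1-1,l_2)$. Put $G=P_1(\cL_1,:)$ and $A=Z_1(\K_1,:)$. By \eqref{two}, $GM(\K_1,:)=R$. In particular $GM(\K_1,\cL_2)=M(\cL_1,\cL_2)=0$. The rows $\K_1$ of \eqref{gs} read
\begin{equation}\label{gsrows}
M(\K_1,:)=M(\K_1,\cL_2)Z_2+AR .
\end{equation}
Multiplying by $G$ gives $R=GAR$, so $GA=I$ by Property~\ref{cancel}.

For each $t\le l_1$, choose $k$ as in \eqref{star}. These choices determine a set $\cL_1'\subseteq\K_1$ of size $l_1$ for which $N=Z_1(\cL_1',:)$ is monomial. Since $G(t,k)>0$ and $GM(\K_1,\cL_2)=0$, we have $M(\cL_1',\cL_2)=0$. Then \eqref{gsrows} gives $M(\cL_1',:)=NR$. So \eqref{gs} remains valid with $(\cL_1',Z_1N^{-1})$ in place of $(\cL_1,Z_1)$, and we may assume $\cL_1\subseteq\K_1$. The transposed argument leaves $\cL_1$ unchanged and lets us assume $\cL_2\subseteq\K_2$ as well.

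Let $\mathcal J_i=\K_i\setminus\cL_i$. Order the rows as $(\K_1^c,\mathcal J_1,\cL_1)$ and the columns as $(\cL_2,\mathcal J_2,\K_2^c)$. Then $P_1$ and $P_2$ have the form of the outer factors in the statement. By \eqref{gs}, the core $S$ is the middle factor, with
\[
W_0=M(\mathcal J_1,\cL_2),\quad H_0=M(\cL_1,\mathcal J_2),\quad W_1=Z_1(\mathcal J_1,:),\quad H_1=Z_2(:,\mathcal J_2).\qedhere
\]
\end{proof}

\section{Conclusion}

We have proved the uniqueness theorem of Pan and Ng directly from the definition of CoS-NMF. Reading one decomposition at the indices of the other gives the permutations and scalings explicitly, and no result on cones, separable NMF or nonnegative inverses has to be quoted. With irredundancy in place of linear independence, the same argument gives uniqueness of a minimal core and the relationship with GS-NMF. All the statements concern exact decompositions, and noise is not treated here.

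\end{document}
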